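# A short proof of the Pontryagin maximum principle for state constrained sampled-data problems on time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Pontryagin maximum principle of Bettiol and Bourdin for optimal sampled-data control problems on arbitrary time scales, with $C^1$ data, convex control and terminal sets, and inequality state constraints. The state constraints are slightly tightened and imposed at finitely many times. The resulting $N$ residuals are measured in the $\ell^N$-norm, and the Ekeland variational principle is applied to this penalty. Its derivative supplies the multipliers, and a single passage to the limit concludes. No implicit spike variations, variation vectors or infinite dimensional nonsmooth analysis are needed. The proof also shows that the convex control set need not be closed.

**Mathematics Subject Classification.** 34N05; 49K15; 93C57.

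*Keywords and phrases:* Pontryagin maximum principle, sampled-data control, time scales, state constraints, Ekeland variational principle.

## 1. Introduction

### 1.1. State constrained optimal control problems

The Pontryagin maximum principle (PMP) [20] expresses first-order optimality of a control through a costate vector and a Hamiltonian. When the state must satisfy inequalities at all times, the corresponding multipliers are measures and the costate may jump. For continuous time and permanent controls there are many proofs. They use, for instance, penalization [1], nonsmooth analysis [22] or a change of the time variable [15]; see also the elementary proof of Ioffe [18].

### 1.2. Sampled-data control problems on time scales

A time scale is a nonempty closed subset of $\mathbb R$, so that differential and difference equations can be treated together. Bourdin and Trélat proved a PMP on arbitrary time scales in [10]. In [11] they allowed the control to be updated only along a second, smaller time scale. Bourdin and Dhar [8] treated state constraints for sampled-data controls in continuous time. Bettiol and Bourdin [3, Thm. 3.7] obtained the general statement, with two arbitrary time scales and state constraints. We know of no other proof at this level of generality.

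Their argument extends that of [6, 7, 19]. It penalizes the distance to the cone of nonpositive continuous functions, which creates three tasks.

1. The distance must be differentiated. This is done by renorming the space of continuous functions and invoking a Hadamard differentiability theorem [3, Sect. 5.2].
2. The trajectory must be differentiated in the uniform norm, which ordinary needle variations do not permit. This leads to implicit spike variations and their variation vectors [3, Lem. 5.4, Prop. 5.6, Lem. 6.3, App. A].
3. The multipliers must be kept away from zero through two successive weak* limits [3, Rems. 6.2, 6.4, 6.5].

### 1.3. Contributions of the present paper

We prove the whole of [3, Thm. 3.7] by an argument that removes the first two tasks and reduces the third to one inequality.

By equicontinuity, a state constraint that holds with a small margin on a fine enough finite grid holds everywhere. Optimality then says that finitely many nonnegative residuals, say $N$ of them, cannot vanish together near the optimal process. We combine them with the $\ell^N$-norm, *taking the exponent equal to the number of residuals*. However large $N$ is, this norm has three properties:

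- it is at most twice the largest residual;
- it is differentiable away from the origin;
- its gradient has $\ell^1$-norm at least one.

The first makes the optimal process an approximate minimizer. The second gives explicit multipliers by the ordinary chain rule. The third allows us to normalize their total mass, which survives weak* limits. An integration by parts then expresses the first-order change of the penalty through the Hamiltonian. It uses only the Lipschitz dependence of the trajectory on the control and on the initial state.

The proof never uses closedness of the control set. A PMP on arbitrary time scales without closedness was posed as an open challenge in [9], since the result of [5] for nonclosed convex sets needs a density condition on the time scale. Theorem 3.1 answers this for convex control sets.

Most individual ingredients have precedents. Deriving the PMP from a variational principle goes back to Ekeland [16] and Clarke [14]. Penalties with a shifted cost are used in [3, 10, 19], and convex variations on sampling intervals in [11]. Lemma 4.3 is an increment formula in the style of Rozonoer [21]. Exhausting the control set with the help of finitely many values is a standard device (see [22]). Smoothing a maximum is also classical; see [2, 17] for uses in optimal control. The closest precedent that we know for the grid is due to Yang [23]. For a scalar continuous-time system, he uses tightened grid constraints (proof of his Theorem 3.5) and a Euclidean Ekeland penalty on a grid (his Theorem 3.9) to obtain approximation results. Our contribution is the penalty (5.6) and the short derivation that it allows.

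### 1.4. Organization of the paper

Section 2 fixes the time scale notation and Section 3 states the theorem. Section 4 contains three elementary lemmas. The theorem is proved in Section 5.

## 2. Basics on time scale theory

Let $\mathbb T$ be a time scale, unbounded above, with minimum $a$, and let $b\in\mathbb T$ with $b>a$. For $E\subset\mathbb R$ put $E_{\mathbb T}:=E\cap\mathbb T$, and write
$$K:=[a,b]_{\mathbb T},\qquad I:=[a,b)_{\mathbb T}.$$
Let $\sigma(t):=\inf\{s\in\mathbb T: s>t\}$ and $p^\sigma:=p\circ\sigma$. A point $t\in\mathbb T$ is *right-dense* if $\sigma(t)=t$ and *right-scattered* otherwise. There are at most countably many right-scattered points.

The measure $\mu_\Delta$ is the Lebesgue measure on $\mathbb T$ plus a mass $\sigma(t)-t$ at each right-scattered point $t$ (see [13]). Equivalently, with $\lfloor\theta\rfloor:=\max\{t\in\mathbb T:t\le\theta\}$,
$$\int_{[s,t)_{\mathbb T}}\varphi(\tau)\,\Delta\tau=\int_s^t\varphi(\lfloor\theta\rfloor)\,d\theta\qquad(s\le t\text{ in }\mathbb T).\tag{2.1}$$
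The abbreviation "a.e." and the norm $\|\cdot\|_1$ refer to $\mu_\Delta$ on $I$. We write $|\cdot|$ for Euclidean norms and the induced matrix norms, and $\|\cdot\|_\infty$ for the uniform norm.

A function $z$ belongs to $\mathrm{AC}(K,\mathbb R^n)$ if and only if $z(t)=z(a)+\int_{[a,t)_{\mathbb T}}z^\Delta\,\Delta\tau$ on $K$ for an integrable function $z^\Delta$, its $\Delta$-derivative (see [12]). Then $z^\sigma(t)=z(a)+\int_{[a,t]_{\mathbb T}}z^\Delta\,\Delta\tau$ on $I$. For two such functions $p$ and $z$, Fubini's theorem therefore gives
$$\langle p(b),z(b)\rangle-\langle p(a),z(a)\rangle=\int_I\big(\langle p^\Delta,z\rangle+\langle p^\sigma,z^\Delta\rangle\big)\,\Delta t.\tag{2.2}$$

## 3. Main result and comments

### 3.1. Sampling procedure

Let $\mathbb T_1\subset\mathbb T$ be a second time scale, unbounded above, with minimum $a$ and jump operator $\sigma_1$. Let $D$ and $R$ be the sets of points of $[a,b)\cap\mathbb T_1$ that are, respectively, right-dense and right-scattered in $\mathbb T_1$. The *sampling interval* of $r\in R$ is
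$$I_r:=[r,\min\{\sigma_1(r),b\})_{\mathbb T}.$$
The set $D$ and the intervals $I_r$ partition $I$. Each $I_r$ has positive measure, and on $D$ the measure $\mu_\Delta$ is the Lebesgue measure.

A *control* is a bounded measurable map $u:I\to\mathbb R^m$ that is constant on each $I_r$. Controls that agree a.e. are identified. These are exactly the sample-and-hold extensions, denoted $u^\square$ in [3], of the elements of $L^\infty_{\Delta_1}([a,b)_{\mathbb T_1},\mathbb R^m)$.

### 3.2. The optimal control problem

We consider the following problem over $x\in\mathrm{AC}(K,\mathbb R^n)$ and controls $u$:
$$
\begin{array}{ll}
\text{minimize}& g(x(a),x(b)),\\
\text{subject to}& x^\Delta(t)=f(x(t),u(t),t)\ \text{ and }\ u(t)\in U\quad\text{for a.e. }t\in I,\\
&\psi(x(a),x(b))\in S,\\
&h_i(x(t),t)\le0\quad\text{for all }t\in K,\ i=1,\dots,j.
\end{array}\tag{P}
$$
The hypotheses are those of [3], except that $U$ need not be closed.

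- **(A1)** The maps $f:\mathbb R^n\times\mathbb R^m\times K\to\mathbb R^n$ and $h_i:\mathbb R^n\times K\to\mathbb R$ are continuous, and the derivatives $\nabla_xf$, $\nabla_uf$, $\nabla_xh_i$ exist and are continuous.
- **(A2)** The maps $g:\mathbb R^{2n}\to\mathbb R$ and $\psi:\mathbb R^{2n}\to\mathbb R^\ell$ are $C^1$.
- **(A3)** The sets $U\subset\mathbb R^m$ and $S\subset\mathbb R^\ell$ are nonempty and convex, and $S$ is closed.

### 3.3. Pontryagin maximum principle and comments

Put $H(x,u,q,t):=\langle q,f(x,u,t)\rangle$. For $s\in S$, let $N_S(s):=\{\xi:\langle\xi,s'-s\rangle\le0\text{ for all }s'\in S\}$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $(x^*,u^*)$ solve (P). There exist $\lambda\ge0$, $\xi\in N_S(\psi(x^*(a),x^*(b)))$, $p\in\mathrm{AC}(K,\mathbb R^n)$ and finite nonnegative Borel measures $\eta_1,\dots,\eta_j$ on $K$ with the following properties. Define the function $q$, of bounded variation, by*
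$$q:=p^\sigma+\nu\ \text{ on }I,\qquad q(b):=p(b)+\nu(b),\qquad \nu(t):=\sum_{i=1}^j\int_{[a,t]_{\mathbb T}}\nabla_xh_i(x^*(s),s)\,d\eta_i(s).\tag{3.1}$$

**(i) Nontriviality.** *We have $\lambda+|\xi|+\sum_i\eta_i(K)=1$. If $\psi$ is submersive at $(x^*(a),x^*(b))$, that is, has a surjective differential there, then $(\lambda,p,\eta_1,\dots,\eta_j)\ne0$.*

**(ii) Adjoint equation.** *For a.e. $t\in I$,*
$$-p^\Delta(t)=\nabla_xH(x^*(t),u^*(t),q(t),t).$$

**(iii) Transversality condition.**
$$\begin{pmatrix}p(a)\\-q(b)\end{pmatrix}=\lambda\nabla g(x^*(a),x^*(b))+\nabla\psi(x^*(a),x^*(b))^\top\xi.$$

**(iv-a) Maximization at right-dense points.** *For a.e. $t\in D$,*
$$u^*(t)\in\operatorname*{argmax}_{w\in U}H(x^*(t),w,q(t),t).$$

**(iv-b) Averaged gradient condition at right-scattered points.** *For all $r\in R$ and $w\in U$,*
$$\Big\langle\int_{I_r}\nabla_uH(x^*(t),u^*(r),q(t),t)\,\Delta t,\ w-u^*(r)\Big\rangle\le0.$$

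**(v) Complementary slackness.** *For each $i$, $\operatorname{supp}\eta_i\subset\{t\in K:h_i(x^*(t),t)=0\}$.*

**Remark 3.2.** For closed $U$ and submersive $\psi$ this is [3, Thm. 3.7], where $\eta_i$ is written $d\eta_i$. We have made explicit that a sampling interval extending beyond $b$ is cut at $b$.

## 4. Preliminaries for the proof of Theorem 3.1

Besides basic integration theory and the contraction principle, we use three standard facts.

**(F1) Ekeland variational principle** [16, Thm. 1.1]. Let $(X,d)$ be a complete metric space, $\Phi:X\to[0,\infty)$ continuous, $e_0\in X$ and $\varepsilon>0$. There is $\bar e\in X$ such that $d(\bar e,e_0)\le\Phi(e_0)/\varepsilon$ and $\Phi(e)\ge\Phi(\bar e)-\varepsilon d(e,\bar e)$ for all $e\in X$.

**(F2) Weak convergence of measures** [4, Chap. 1]. A sequence of nonnegative Borel measures of bounded mass on the compact set $K$ has a weakly* convergent subsequence. Along it, the integrals of a bounded Borel function converge whenever its discontinuity set is null for the limit measure.

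**(F3) Projection.** The projection $P_S$ onto $S$ is continuous, and $s-P_S(s)\in N_S(P_S(s))$ for all $s\in\mathbb R^\ell$. The function $\operatorname{dist}(\cdot,S)^2$ is $C^1$, with gradient $2(s-P_S(s))$.

### 4.1. The state equation

**Lemma 4.1.** *Let $F:\mathbb R^n\times I\to\mathbb R^n$ be measurable in $t$ and $L$-Lipschitz in $x$, with $L>0$ and $F(0,\cdot)$ integrable. Let $V$ be either of the operators on $C(K,\mathbb R^n)$ given by*
$$(Vx)(t)=\int_{[a,t)_{\mathbb T}}F(x(s),s)\,\Delta s,\qquad (Vx)(t)=\int_{[t,b)_{\mathbb T}}F(x^\sigma(s),s)\,\Delta s.$$
*Then $\mathrm{Id}-V$ is bijective, and its inverse is $2e^{2L(b-a)}$-Lipschitz for $\|\cdot\|_\infty$.*

*Proof.* Since $\lfloor\theta\rfloor\le\theta\le\sigma(\lfloor\theta\rfloor)$, formula (2.1) gives
$$\int_{[a,t)_{\mathbb T}}e^{2Ls}\,\Delta s\le\frac{e^{2Lt}}{2L},\qquad\int_{[t,b)_{\mathbb T}}e^{-2L\sigma(s)}\,\Delta s\le\frac{e^{-2Lt}}{2L}.$$
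So $V$ is a $\frac12$-contraction for the Bielecki norm $\max_Ke^{-2Lt}|x(t)|$ in the first case, and for $\max_Ke^{2Lt}|x(t)|$ in the second. For that norm, $\mathrm{Id}-V$ has a $2$-Lipschitz inverse. Returning to $\|\cdot\|_\infty$ costs a factor $e^{2L(b-a)}$. ∎

From now on we assume (A1)–(A3) and fix a solution $(x^*,u^*)$. Multiply $f$ by a smooth compactly supported function of $x$ that equals $1$ for $|x|\le\|x^*\|_\infty+1$. This does not affect the conclusions of the theorem, and $(x^*,u^*)$ remains optimal among admissible pairs with $\|x-x^*\|_\infty\le1$. We use only this local optimality, and we keep the letter $f$ for the modified map.

Choose a sequence $w_1,w_2,\dots$ in $U$ that is dense in $U$. For $k\ge1$, let $X_k$ be the set of pairs $(x,u)$ that solve the state equation on $I$ and satisfy
$$u(t)\in U_k(t):=\operatorname{conv}\{u^*(t),w_1,\dots,w_k\}\subset U\quad\text{a.e.}$$
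Then $(x^*,u^*)\in X_k$. We equip $X_k$ with
$$d\big((x,u),(y,v)\big):=|y(a)-x(a)|+\|v-u\|_1.$$

**Lemma 4.2.** *Fix $k$. The space $(X_k,d)$ is a complete metric space, and its trajectories have a common Lipschitz constant. There is $C_k$ such that*
$$\|y-x\|_\infty\le C_k\,d\big((x,u),(y,v)\big)\quad\text{on }X_k.\tag{4.1}$$
*Moreover, as $(y,v)\to(x,u)$ in $X_k$,*
$$\int_I\max_{0\le\theta\le1}\big|\nabla_xf(x+\theta(y-x),v,t)-\nabla_xf(x,u,t)\big|\,\Delta t\to0.\tag{4.2}$$

*Proof.* The sets $U_k(t)$ lie in a fixed closed ball $B$. Thanks to the cutoff, $f$, $\nabla_xf$ and $\nabla_uf$ are bounded on $\mathbb R^n\times B\times K$ by some $L_k>0$. Hence the trajectories are $L_k$-Lipschitz.

By Lemma 4.1, each initial state and each control with values in $U_k(\cdot)$ determine exactly one trajectory. These controls form a closed subset of $L^1$, because the sets $U_k(t)$ are closed and $L^1$-convergent sequences have a.e. convergent subsequences. So $X_k$ is complete.

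Let $V$ be the first operator of Lemma 4.1, with $F(\cdot,t)=f(\cdot,v(t),t)$. Then $y-Vy=y(a)$ and $\|x-Vx-x(a)\|_\infty\le L_k\|v-u\|_1$, which gives (4.1). Finally, (4.2) follows from (4.1) and dominated convergence, applied along subsequences on which $v\to u$ a.e. ∎

### 4.2. Costate vectors and an increment formula

A *multiplier* is a tuple $\Lambda=(\lambda,\xi,\eta_1,\dots,\eta_j)$, where $\lambda\ge0$, $\xi\in\mathbb R^\ell$, and the $\eta_i$ are finite nonnegative Borel measures on $K$. Its *mass* is
$$|\Lambda|:=\lambda+|\xi|+\sum_i\eta_i(K).$$
Given $\Lambda$ and $(x,u)\in X_k$, define $\nu$ as in (3.1) with $x$ in place of $x^*$, and set
$$A(t):=\nabla_xf(x(t),u(t),t),\qquad\binom{\alpha}{\beta}:=\lambda\nabla g(x(a),x(b))+\nabla\psi(x(a),x(b))^\top\xi,$$
$$\mathcal L_{x,\Lambda}(z):=\langle\alpha,z(a)\rangle+\langle\beta,z(b)\rangle+\sum_i\int_K\langle\nabla_xh_i(x(s),s),z(s)\rangle\,d\eta_i(s).$$
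By Lemma 4.1 there is a unique continuous solution $p$ of
$$p(t)-\int_{[t,b)_{\mathbb T}}A^\top p^\sigma\,\Delta s=-\beta-\nu(b)+\int_{[t,b)_{\mathbb T}}A^\top\nu\,\Delta s\qquad(t\in K).\tag{4.3}$$
Define $q$ from $p$ and $\nu$ as in (3.1). We call $p$ and $q$ the *costates* of $(x,u,\Lambda)$. The function $p$ is absolutely continuous, $q$ has bounded variation since $\sigma$ is nondecreasing, and
$$-p^\Delta=A^\top q\ \text{ a.e.},\qquad q(b)=-\beta.\tag{4.4}$$

**Lemma 4.3.** *Fix $k$, $(x,u)\in X_k$ and a multiplier $\Lambda$. For $(y,v)\in X_k$ at distance $d\to0$ from $(x,u)$,*
$$\mathcal L_{x,\Lambda}(y-x)=\langle\alpha-p(a),y(a)-x(a)\rangle-\int_I\big(H(x,v,q,t)-H(x,u,q,t)\big)\,\Delta t+o(d).$$

*Proof.* Put $z:=y-x$. By (2.2) and (4.4),
$$\int_I\langle p^\sigma,z^\Delta\rangle\,\Delta t=\langle p(b),z(b)\rangle-\langle p(a),z(a)\rangle+\int_I\langle q,Az\rangle\,\Delta t.$$
By Fubini's theorem,
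$$\int_I\langle\nu,z^\Delta\rangle\,\Delta t=\sum_i\int_K\langle\nabla_xh_i(x(s),s),z(b)-z(s)\rangle\,d\eta_i(s).$$
Adding these identities and using $p(b)+\nu(b)=-\beta$, we get
$$\mathcal L_{x,\Lambda}(z)=\langle\alpha-p(a),z(a)\rangle-\int_I\langle q,z^\Delta-Az\rangle\,\Delta t.$$
Now
$$z^\Delta-Az=f(x,v,t)-f(x,u,t)+\big[f(y,v,t)-f(x,v,t)-Az\big].$$
By the mean value inequality, the $L^1$-norm of the bracket is at most $\|z\|_\infty$ times the integral in (4.2). It is therefore $o(d)$ by (4.1). Since $q$ is bounded, the formula follows. ∎

## 5. Proof of Theorem 3.1

We first obtain approximate optimality conditions in $X_k$, and then let $k\to\infty$. The objects of Section 4.2 attached to a triple $(x_k,u_k,\Lambda_k)$ carry the index $k$. We also write
$$H_k(w,t):=H(x_k(t),w,q_k(t),t),\qquad\psi_k:=\psi(x_k(a),x_k(b)),\qquad A^*(t):=\nabla_xf(x^*(t),u^*(t),t).$$

### 5.1. An approximate maximum principle from the Ekeland variational principle

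**Proposition 5.1.** *For each $k\ge1$ there exist $(x_k,u_k)\in X_k$ and a multiplier $\Lambda_k$ of mass $1$ such that*
$$\|x_k-x^*\|_\infty+\|u_k-u^*\|_1+\|A_k-A^*\|_1\le\frac1k,\tag{5.1}$$
$$\xi_k\in N_S(P_S(\psi_k)),\qquad\int_Kh_i(x_k(t),t)\,d\eta_{i,k}(t)\ge-\frac1k\ \ \text{for all }i,\qquad|p_k(a)-\alpha_k|\le\frac1k,\tag{5.2}$$
*and, for every $w\in\{w_1,\dots,w_k\}$,*
$$H_k(w,t)-H_k(u_k(t),t)\le\frac1k|w-u_k(t)|\quad\text{for a.e. }t\in D,\tag{5.3}$$
$$\Big\langle\int_{I_r}\nabla_uH_k(u_k(r),t)\,\Delta t,\ w-u_k(r)\Big\rangle\le\frac{b-a}{k}|w-u_k(r)|\quad\text{for all }r\in R.\tag{5.4}$$

*Proof.* The index $k$ is fixed throughout.

**Step 1: the penalty.** By (4.1) and (4.2), we can choose $\varepsilon\in(0,1/k]$ so small that (5.1) holds for every element of $X_k$ within distance $2\varepsilon$ of $(x^*,u^*)$.

The trajectories of $X_k$ with $\|x-x^*\|_\infty\le1$ are uniformly bounded and uniformly Lipschitz. The corresponding functions $t\mapsto h_i(x(t),t)$ are thus uniformly equicontinuous. Hence there is a nonempty finite set $G\subset K$ such that, for all these trajectories and all $i$,
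$$\max_{t\in K}h_i(x(t),t)\le\max_{t\in G}h_i(x(t),t)+\varepsilon^2.\tag{5.5}$$
Consider the $N:=2+j\operatorname{card}G$ nonnegative residuals
$$\varphi_g(x):=\big(g(x(a),x(b))-g(x^*(a),x^*(b))+\varepsilon^2\big)^+,\qquad\varphi_S(x):=\operatorname{dist}\big(\psi(x(a),x(b)),S\big),$$
$$\varphi_{i,t}(x):=\big(h_i(x(t),t)+\varepsilon^2\big)^+\qquad(1\le i\le j,\ t\in G),$$
and set
$$\Phi:=\Big(\varphi_g^N+\varphi_S^N+\sum_{i,t}\varphi_{i,t}^N\Big)^{1/N}.\tag{5.6}$$
By (4.1), $\Phi$ is continuous on $X_k$. Every residual is at most $\varepsilon^2$ at $x^*$, so
$$\Phi(x^*)\le N^{1/N}\varepsilon^2\le2\varepsilon^2.$$
By (F1) there is $(x_k,u_k)\in X_k$ within distance $2\varepsilon$ of $(x^*,u^*)$, hence satisfying (5.1), such that
$$\Phi(y)-\Phi(x_k)\ge-\varepsilon d\quad\text{for all }(y,v)\in X_k.\tag{5.7}$$
Here and below, $d$ denotes the distance from $(y,v)$ to $(x_k,u_k)$.

We have $\Phi(x_k)>0$. Otherwise all residuals would vanish at $x_k$. By (5.5), the pair $(x_k,u_k)$ would then be admissible, with $\|x_k-x^*\|_\infty\le1$ and with a smaller cost than $(x^*,u^*)$.

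**Step 2: the multiplier.** The penalty depends only on the finitely many values $x(t)$, $t\in G\cup\{a,b\}$. Since $N\ge3$, (F3) shows that it is a $C^1$ function of these values wherever it is positive. By the chain rule, its derivative at $x_k$ is $\mathcal L_{x_k,\tilde\Lambda}$, where
$$\tilde\lambda=\Big(\frac{\varphi_g}{\Phi}\Big)^{N-1},\qquad\tilde\xi=\frac{\varphi_S^{N-2}}{\Phi^{N-1}}\big(\psi_k-P_S(\psi_k)\big),\qquad\tilde\eta_i=\sum_{t\in G}\Big(\frac{\varphi_{i,t}}{\Phi}\Big)^{N-1}\delta_t.$$
All quantities are evaluated at $x_k$, and $\delta_t$ is the Dirac mass at $t$. Each residual $\varphi$ satisfies $0\le\varphi\le\Phi$, so
$$|\tilde\Lambda|=\sum_\varphi(\varphi/\Phi)^{N-1}\ge\sum_\varphi(\varphi/\Phi)^N=1.$$
Put $\Lambda_k:=\tilde\Lambda/|\tilde\Lambda|$. The first assertion of (5.2) follows from (F3). The second holds because $\eta_{i,k}$ has mass at most $1$ and charges only points where $h_i(x_k(t),t)>-\varepsilon^2\ge-1/k$.

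By (4.1),
$$\Phi(y)-\Phi(x_k)=|\tilde\Lambda|\,\mathcal L_{x_k,\Lambda_k}(y-x_k)+o(d).$$
Insert this in (5.7), divide by $|\tilde\Lambda|\ge1$ and apply Lemma 4.3. As $d\to0$, we obtain
$$\langle p_k(a)-\alpha_k,\,y(a)-x_k(a)\rangle+\int_I\big(H_k(v(t),t)-H_k(u_k(t),t)\big)\,\Delta t\le\frac dk+o(d).\tag{5.8}$$

**Step 3: three variations.** First take $v=u_k$ and $y(a)=x_k(a)+\rho(p_k(a)-\alpha_k)$ in (5.8). Dividing by $\rho$ and letting $\rho\downarrow0$ gives the last assertion of (5.2).

For the other two variations, keep $y(a)=x_k(a)$ and fix $w\in\{w_1,\dots,w_k\}$. Given $r\in R$ and $\rho\in(0,1]$, take $v=u_k+\rho(w-u_k)\mathbf 1_{I_r}$. This is a control with values in $U_k(\cdot)$, and $d\le\rho(b-a)|w-u_k(r)|$. Dividing (5.8) by $\rho$ and letting $\rho\downarrow0$ gives (5.4).

Finally, suppose that (5.3) fails. Then for some $\gamma>0$,
$$H_k(w,t)-H_k(u_k(t),t)-\frac1k|w-u_k(t)|\ge\gamma$$
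on a subset of $D$ of positive Lebesgue measure. Intersecting this set with short intervals gives subsets $E$ of arbitrarily small positive measure. Take $v=w$ on $E$ and $v=u_k$ elsewhere. This is a control because $E\subset D$, it has values in $U_k(\cdot)$, and
$$d=\int_E|w-u_k|\,\Delta t=O(\mu_\Delta(E)).$$
Then (5.8) gives $\gamma\,\mu_\Delta(E)\le o(\mu_\Delta(E))$, a contradiction. ∎

### 5.2. Passage to the limit

By (5.1) and (F2), along a subsequence we have $u_k\to u^*$ a.e., $\lambda_k\to\lambda$, $\xi_k\to\xi$, and $\eta_{i,k}\to\eta_i$ weakly*. Each $I_r$ has positive measure, so $u_k(r)\to u^*(r)$ for all $r\in R$. Testing the measures against the constant $1$ shows that $\Lambda:=(\lambda,\xi,\eta_1,\dots,\eta_j)$ has mass $1$. Let $\alpha,\beta,\nu,p,q$ be the objects attached to $(x^*,u^*,\Lambda)$ in Section 4.2. Clearly $\alpha_k\to\alpha$ and $\beta_k\to\beta$.

#### 5.2.1. Convergence of the costate vectors

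We have $\nabla_xh_i(x_k(\cdot),\cdot)\to\nabla_xh_i(x^*(\cdot),\cdot)$ uniformly. Hence the functions $\nu_k$ are uniformly bounded and $\nu_k(b)\to\nu(b)$.

For $t\in I$, the indicator of $[a,t]_{\mathbb T}$ is continuous on $K$ except possibly at $t$. It is also continuous at $t$ if $t$ is right-scattered in $\mathbb T$. By (F2), $\nu_k(t)\to\nu(t)$ unless $t$ is both right-dense in $\mathbb T$ and an atom of some $\eta_i$. The exceptions form a countable set of right-dense points, which is $\mu_\Delta$-null. Thus $\nu_k\to\nu$ a.e.

Now consider equation (4.3) for $p_k$, written as $(\mathrm{Id}-V_k)p_k=c_k$, and for $p$, written as $(\mathrm{Id}-V)p=c$. We have
$$\|A_k^\top\nu_k-A^{*\top}\nu\|_1\le\|A_k-A^*\|_1\|\nu_k\|_\infty+\|A^*\|_\infty\|\nu_k-\nu\|_1\to0,$$
so $c_k\to c$ uniformly. The linear operators $V_k$ and $V$ on $C(K,\mathbb R^n)$ satisfy $\|V_k-V\|\le\|A_k-A^*\|_1\to0$. By Lemma 4.1, $\mathrm{Id}-V$ has a bounded inverse. Since inversion is continuous in the operator norm, $p_k\to p$ uniformly. Consequently the functions $q_k$ are uniformly bounded and converge to $q$ a.e.

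#### 5.2.2. End of the proof

The adjoint equation (ii) and the identity $-q(b)=\beta$ are (4.4). The last assertion of (5.2) gives $p(a)=\alpha$, which proves (iii).

For $s\in S$ we have $\langle\xi_k,s-P_S(\psi_k)\rangle\le0$, and $P_S(\psi_k)\to\psi(x^*(a),x^*(b))$. Hence $\xi\in N_S(\psi(x^*(a),x^*(b)))$.

The second assertion of (5.2) gives $\int_Kh_i(x^*(t),t)\,d\eta_i(t)\ge0$. The integrand is continuous and nonpositive, so it vanishes on $\operatorname{supp}\eta_i$. This is (v).

Fix $w=w_l$. Inequalities (5.3) and (5.4) hold for all $k\ge l$. Pass to the limit pointwise in (5.3), and by dominated convergence in (5.4). We obtain the inequality of (iv-b) for $w_l$, together with
$$H(x^*(t),w_l,q(t),t)\le H(x^*(t),u^*(t),q(t),t)\quad\text{for a.e. }t\in D.$$
There are countably many indices $l$, so one null set serves for all of them. Both inequalities extend to every $w\in U$ by density and continuity. This proves (iv-a) and (iv-b).

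It remains to prove the second part of (i). Suppose that $\psi$ is submersive at $(x^*(a),x^*(b))$ and that $(\lambda,p,\eta_1,\dots,\eta_j)=0$. Then $q=0$, and (iii) reduces to $\nabla\psi(x^*(a),x^*(b))^\top\xi=0$. Submersivity forces $\xi=0$, contradicting $|\Lambda|=1$. ∎
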